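# Unsupervised Segmentation of Switching Time Series with Noise-Free Linear Sources: How Many Predictors Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *data allocation* scheme distributes the blocks of a switching time series among predictors, so that each predictor collects the data of a single source. Kehagias and Petridis gave conditions under which two predictors achieve this for two sources. They argued heuristically that $K$ predictors achieve it for $K$ sources. We ask how many predictors the best possible scheme needs in the worst case.

We consider $K$ real, noise-free, linear autoregressive sources (with bias) of order at most $n$. One source is drawn independently for each block of $M$ samples. We assume that sources coincide only on a vanishing fraction of blocks, a condition that is necessary.

For $M=1$, two sources need exactly $2^{n+1}$ predictors, while $K\ge3$ sources need exactly $K$. For $M\ge n+3$ the order is reversed. Two sources need two predictors, while $K\ge3$ sources need between $2^{cn^{1/3}}$ (for large $n$) and $K^{n+1}$. The lower bounds use equally likely sources. When the source probabilities are pairwise distinct, $K$ predictors suffice for every $M$.

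## 1 Introduction

To *segment* a switching time series is to decide which of several hidden sources produced each part of it. A widely used approach lets predictors compete for the data and trains each one on the data it wins [10, 11].

Kehagias and Petridis [6] prove that, with two sources and two predictors, such a competition yields asymptotically pure datasets. Their hypotheses (A0–A2 or B0–B2) concern the sources, the predictors and the training method jointly. For more sources they propose recursive splitting, ending with one predictor per source. They expect success when the sources are distinct, the predictors suit them, and switching is slow. Our question is how much of this can be guaranteed by *any* scheme that is not told the sources.

Related questions are studied in the identification of switched systems. The algebraic method of Vidal, Soatto, Ma and Sastry [15] recovers linear sources under a rank condition on the data; see also [13]. Bako [3] and Mu, Chen, Cheng and Bai [9] give further data conditions for uniqueness, and [9] contains a four-point dataset with two solutions. Non-uniqueness of jump linear models is discussed in [14]. Identifiability has also been studied when the switching is a known input [12] and when the dynamics are driven by noise [4]. In incremental clustering, Ackerman and Dasgupta [1] show that extra clusters can compensate for limited memory.

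The series of [6] have no external input, so richness of the data cannot be arranged by the experimenter. We show that linear dynamics supply it automatically in some cases and fail to supply it in others. Under the assumptions of Section 5.1, the least sufficient number of predictors for real linear sources of order at most $n$ is as follows.

| | two sources | $K\ge3$ sources |
|---|---|---|
| block length $M=1$ | exactly $2^{n+1}$ | exactly $K$ |
| block length $M\ge n+3$ | exactly $2$ | at most $K^{n+1}$; at least $2^{cn^{1/3}}$ for $n\ge n_0(K)$ |

Thus the two-source case is the only hard one under fast switching, and the only easy one under slow block switching. To our knowledge, neither these counts nor the uniqueness theorem behind the entry "exactly $K$" were known.

Section 2 defines the problem and Section 3 explains the phenomena informally. Section 4 gives the algorithms and Section 5 states the results. Section 6 constructs the examples that prove the lower bounds, and Section 7 concludes. The remaining proofs are in the Appendix.

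## 2 The Data Allocation Problem

A *linear model* is a function $f(x_1,\dots,x_n)=w_0+w_1x_1+\dots+w_nx_n$. Weights and observations are real unless we say otherwise. The $K\ge2$ *sources* $F_1,\dots,F_K$ are unknown linear models. Starting from fixed, observed values $y_{1-n},\dots,y_0$, the series is generated by

$$y_s=F_{Z_t}(y_{s-1},\dots,y_{s-n}),\qquad (t-1)M<s\le tM. \tag{1}$$

The $M$ samples in (1) form the *block* $Y_t$. The source process $Z_t$ is hidden. A *problem* consists of the sources, the initial values and the law of $Z$.

The *forecast* of a model at time $t$ is the block it would generate from the observed past. The model *explains* block $t$ if its forecast equals $Y_t$. There is a *tie* at time $t$ if two sources have the same forecast. We write $\tau_t$ for the number of ties up to time $t$.

A *scheme with $P$ predictors* assigns each block $Y_t$ to a dataset $j_t\in\{1,\dots,P\}$. It may use $K,n,M$, the observations up to and including $Y_t$, and independent randomness. Its number of *misallocations* is

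$$W_t=\min_{\varphi}\#\{s\le t:\varphi(j_s)\ne Z_s\},$$

where $\varphi$ ranges over all maps from datasets to sources. Several datasets may therefore belong to the same source.

The scheme is *asymptotically correct* for a problem if $W_t/t\to0$ almost surely. The conclusions of Theorems 2 and 4 of [6] imply this property.

## 3 Competing Explanations

### 3.1 Fast Switching

Let $y_1,y_2,\dots$ be independent fair signs. This series is produced by the two constant sources $+1$ and $-1$. For every lag $i\le n$, it is also produced by the two sources $+y_{t-i}$ and $-y_{t-i}$.

Each of these $n+1$ descriptions has independent, equally likely switching, and its two sources always differ by 2. Yet each description segments the series differently. A dataset that is pure under all of them must fix $n+1$ signs, so $2^{n+1}$ datasets are needed.

The example rests on the identity $y_t^2=y_{t-i}^2$. Its analogue for $K$ sources is $y_t^K=y_{t-i}^K$, which splits into real linear factors only when $K\le2$. We will show that this obstruction excludes *every* second description when $K\ge3$.

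### 3.2 Slow Switching

A long block determines its own continuation, so a scheme can tell whether the source has changed. With two sources this is all it needs to know.

With three sources it must also decide which of the other two has taken over. We will construct a series in which one source advances a hidden counter. The correct names of the other two depend on the counter, in a way that the data cannot reveal.

## 4 Data Allocation Algorithms

An *explanation at time $t$* is a $K$-tuple $f=(f_1,\dots,f_K)$ of linear models such that each of the blocks $1,\dots,t$ is explained by some $f_k$. Let $\mathcal E_t$ be the set of explanations. It decreases with $t$ and always contains the true tuple $F$.

The algorithms below are on-line and deterministic. We make no claim about their running time.

### 4.1 Parallel Allocation with Exact Retraining

**Initialization.** Choose any $K$ linear models.

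**Main Routine.** For $t=1,2,\dots$

1. If no current model explains $Y_t$, replace the current tuple by any member of $\mathcal E_t$.
2. Allocate $Y_t$ to the first model that explains it.

This is the least-error rule of [6] with a different retraining step.

### 4.2 Subspace Allocation

Let $u_t$ be the vector consisting of a 1, the $n$ samples preceding block $t$, and $Y_t$. For a model $f$, let $E(f)$ be the solution space of its $M$ block equations, with the first coordinate multiplying the bias. Then $\dim E(f)=n+1$, and $f$ explains block $t$ exactly when $u_t\in E(f)$. Put

$$U_t=\bigcap_{f\in\mathcal E_t}\ \bigcup_{k=1}^K E(f_k).$$

By Lemma 2 of the Appendix, $U_t$ is a union of at most $K^{n+1}$ subspaces.

**Main Routine.** For $t=1,2,\dots$

1. If $t=1$ or $\mathcal E_t\ne\mathcal E_{t-1}$, write $U_t=V_1\cup V_2\cup\cdots$ with at most $K^{n+1}$ subspaces.
2. Allocate $Y_t$ to the first $j$ with $u_t\in V_j$.

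### 4.3 Two Variants

*The continuation rule* is for $K=2$. Allocate $Y_1$ to dataset 1. For $t\ge2$, take any model that explains block $t-1$. Keep the same dataset if this model also explains block $t$, and change dataset otherwise.

*The score rule* uses $K$ datasets. Whenever the list $V_1,V_2,\dots$ is renewed, retain one tuple $f\in\mathcal E_t$ for each pattern $\{(j,k):V_j\subset E(f_k)\}$ that occurs. Let $\ell_f(s)$ be the least $k$ for which $f_k$ explains block $s$. Allocate $Y_t$ to $\ell_f(t)$, where $f$ is a retained tuple with the largest score $\sum_{s\le t}\ell_f(s)$.

## 5 Convergence Results and Lower Bounds

### 5.1 Assumptions and a General Bound

**C0.** The $Z_t$ are independent, with $\Pr(Z_t=k)=\pi_k\ge\rho>0$ for all $k$.

**C1.** $\tau_t/t\to0$ almost surely.

Condition C0 is the switching model of [6, Section 5]. Some results need only the following weaker condition, which permits Markov switching with long mean dwell times.

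**C0′.** $\Pr(Z_t=k\mid Z_1,\dots,Z_{t-1})\ge\rho>0$ for all $k,t$.

Condition C1 cannot be weakened.

**Proposition 1.** *Under C0′, if some scheme is asymptotically correct for a problem, then the problem satisfies C1.*

Let $P(K,n,M)$ be the least $P$ for which a single scheme with $P$ predictors is asymptotically correct for all problems satisfying C0 and C1. Distinct constant sources show that $P(K,n,M)\ge K$.

**Theorem 1.** *For real or complex sources and every switching sequence, subspace allocation satisfies $\sup_t(W_t-\tau_t)<\infty$. Hence $P(K,n,M)\le K^{n+1}$.*

### 5.2 Two Sources

**Theorem 2.** *Let $m=\lfloor n/M\rfloor+1$.*

1. *$P(2,n,M)\ge2^m$. In particular, $P(2,n,1)=2^{n+1}$.*
2. *For every scheme with $P$ predictors there is a two-source problem, satisfying C0 and having no ties, for which*
$$\limsup_{t\to\infty}\frac{\mathbb E W_t}{t}\ \ge\ \frac12-\sqrt{\frac{\ln P}{2m}}.$$
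3. *If $K=2$, $M\ge n+1$ and C1 holds, the continuation rule almost surely makes no misallocation. Hence $P(2,n,M)=2$ for $M\ge n+1$.*

For $M=1$, then, every additional lag doubles the number of predictors. A subexponential number does asymptotically no better than guessing. In particular, no fixed choice of predictors and training can satisfy the hypotheses of [6] for all pairs of linear sources without ties.

The next theorem describes all the series that cause this difficulty. A *filter* is an expression $v_t=y_t-c_0-\sum_{i=1}^{w}c_iy_{t-i}$, of any finite length $w$.

**Theorem 3.** *Let $K=2$ and $M=1$, and assume C0′ and C1. Then the algorithm of Section 4.1 almost surely ends with the true sources, unless the following holds. There are a filter $v$, a lag $h\ge1$ and distinct nonzero numbers $\lambda_1,\lambda_2$ such that, with positive probability,*

$$v_t\in\{\lambda_1v_{t-h},\ \lambda_2v_{t-h}\}\quad\text{for all large }t. \tag{2}$$

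Conversely, (2) describes the series by two linear models, and it always implies a second description of higher order:

$$v_t\in\{(\lambda_1+\lambda_2)v_{t-h}-\lambda_1\lambda_2v_{t-2h},\ \ \lambda_1\lambda_2v_{t-2h}\}.$$

The first value occurs when the multiplier repeats and the second when it changes.

### 5.3 Many Sources

With three or more sources and $M=1$ there are no exceptions.

**Theorem 4.** *Let $K\ge3$ and $M=1$, and assume C0′ and C1. Then the algorithm of Section 4.1 almost surely ends with the true sources, up to their order, and $\sup_t(W_t-\tau_t)<\infty$. Hence $P(K,n,1)=K$. If ties have probability zero, then*

$$\mathbb E\sup_tW_t\le(3n+1)\binom{n+K+1}{K}\rho^{-K}.$$

No stability, genericity or excitation is assumed, and $n$ may exceed the true order. For fixed $K$ and $\rho$ the last bound is polynomial in $n$. The theorem does depend on the sources being real and linear.

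**Proposition 2.** *Let $M=1$ and $K\ge2$. For complex linear sources, the least sufficient number of predictors is exactly $K^{n+1}$. For real sigmoid networks with $n$ inputs and $K-1$ hidden units, it is at least $K^{n+1}$.*

Theorem 4 also depends on a switch being possible at every sample.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every $K\ge3$, every $n\ge n_0(K)$ and every $M\ge n+3$,*

$$P(K,n,M)\ge2^{cn^{1/3}}.$$

*The examples, which depend on $M$, are bounded series without ties.*

So the recursive argument of [6, Section 5.3] cannot be made into a scheme that works for all linear sources. This remains true however long the blocks are, and even if polynomially many extra predictors are allowed.

### 5.4 Unequal Source Probabilities

Our examples use equally likely sources; the experiments of [6] also give all sources equal time. Under C0, some equality of probabilities is indispensable.

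**Theorem 6.** *Assume C0 and C1, and let $\pi_1,\dots,\pi_K$ be pairwise distinct. Then, for all $K,n,M$, the score rule is asymptotically correct with $K$ predictors. It does not need to know the $\pi_k$.*

## 6 Examples

Both lower bounds use several problems that generate the same series.

**Lemma 1.** *Suppose finitely many problems are realized on one probability space with the same observed series and with source processes $Z^{(i)}$. Suppose the label vector $L_t=(Z_t^{(i)})_i$ almost surely takes each of $N$ given values with positive limiting frequency. Then a scheme that is asymptotically correct for all these problems has at least $N$ predictors.*

*Proof.* Run the scheme once on the common series. Let $\varphi_i$ attain the minimum defining $W_t^{(i)}$, and put $\varphi(j)=(\varphi_i(j))_i$. With $\operatorname{dist}$ denoting Hamming distance,

$$\sum_iW_t^{(i)}=\sum_{s\le t}\operatorname{dist}(L_s,\varphi(j_s))\ \ge\ \sum_{s\le t}\min_{j\le P}\operatorname{dist}(L_s,\varphi(j)). \tag{3}$$

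If $P<N$, then for each $t$ one of the $N$ values is missing from the range of $\varphi$. The right side is therefore at least a positive multiple of $t$ for large $t$. ∎

The proof applies equally to a scheme that sees the whole series in advance, or sees it through independent observation noise.

### 6.1 Example Group A: Theorem 2, Parts 1 and 2, and Proposition 2

Let $\omega=\exp(2\pi\sqrt{-1}/K)$, which is real when $K=2$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\mathbb Z_K$, and put $\xi_t=0$ for $t\le0$. Set the initial values equal to 1, and every sample of block $t$ equal to $\omega^{\xi_t}$.

Index the sources by $k\in\mathbb Z_K$. With $m=\lfloor n/M\rfloor+1$, this series is generated by each of the following $m$ problems:

- problem 0, with $F_k=\omega^k$ and $Z^{(0)}_t=\xi_t$;
- problem $i$, for $1\le i<m$, with $F_k=\omega^kx_{iM}$ and $Z_t^{(i)}=\xi_t-\xi_{t-i}$.

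Each source process is independent and uniform, and there are no ties. The vector $L_t$ is a bijective function of $(\xi_t,\dots,\xi_{t-m+1})$, so it takes all $K^m$ values with equal limiting frequency. Lemma 1 gives the lower bound $K^m$. With Theorem 1, this proves part 1 and the complex case of Proposition 2.

For part 2, let $K=2$ and let $L$ be uniform on $\mathbb Z_2^m$. Its number of agreements with any fixed vector is binomial$(m,1/2)$. By Hoeffding's lemma, the expected maximum of $P$ such variables is at most $m/2+\sqrt{m\ln P/2}$. There are finitely many maps $\varphi$, so (3) gives, almost surely,

$$\liminf_t\frac1{mt}\sum_iW_t^{(i)}\ge\frac12-\sqrt{\frac{\ln P}{2m}}.$$

Fatou's lemma now gives part 2 for at least one $i$.

For sigmoid networks, replace each value $\omega^a$ by the integer $a\in\{0,\dots,K-1\}$. We need networks that compute $a\mapsto a+k\bmod K$ on these $K$ points. Take a constant and $K-1$ sigmoids centred at $\frac12,\frac32,\dots,K-\frac32$. As the slopes grow, the matrix of their values tends to an invertible triangular matrix. Hence they interpolate any function on the $K$ points, and the same argument applies. ∎

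### 6.2 Example Group B: Theorem 5

Let $S$ denote the forward shift of sequences. We identify a real monic polynomial $p$ with the linear model $p(S)y=0$.

**Step 1: sign sequences.** Fix $x\ge K$. For each odd prime $\ell\le x$, take the $\lfloor\log_2\ell\rfloor$ lowest binary digits of $j\bmod\ell$, written as signs. This gives sequences $s_1(j),\dots,s_g(j)$ with values $\pm1$ and a common period $N_0$.

By the Chinese remainder theorem, all $2^g$ sign patterns occur. By Chebyshev's estimates, $c_1x\le g\le c_2x$ for absolute constants $c_1,c_2>0$.

Let $\Omega$ be the set of $\ell$-th roots of unity for these primes $\ell$. Then $|\Omega|\le x^2$, and each $s_i$ is a linear combination of the sequences $\zeta^j$, $\zeta\in\Omega$. Put

$$r=2g+K-3,\qquad \nu=2r|\Omega|,$$

so that $\nu\le Cx^3$ for an absolute constant $C$. For $n\ge CK^3$ choose $x=(n/C)^{1/3}$. Then $\nu\le n$, $M\ge\nu+3$ and $g\ge cn^{1/3}$.

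**Step 2: the models.** Since $M\ge\nu+3$, there are $(\nu+2)/2$ conjugate pairs of non-real $M$-th roots of unity. Let $R$ be the monic polynomial with these roots. It has degree $\nu+2$ and divides $z^M-1$. Choose $r$ of its real quadratic factors $T_1,\dots,T_r$ and set $p_l=R/T_l$. Let $b_l$ be the coefficient of $z^{\nu-1}$ in $p_l$.

For each $\zeta\in\Omega$ choose a set $\Gamma_\zeta$ of $2r$ solutions of $\mu^M=-\zeta$, with $\Gamma_{\bar\zeta}=\overline{\Gamma_\zeta}$. Let $q$ be the monic polynomial whose roots are the elements of all these sets. It is real and has degree $\nu$. Each $\zeta$ has odd order, so $-\zeta\ne1$, and $q$ and $R$ have no common root.

Rename the first $2g$ indices $l$ as $(i,+)$ and $(i,-)$, for $1\le i\le g$, and put

$$e_{(i,\pm)}(j)=\pm(-1)^js_i(j).$$

For the other $K-3$ indices, put $e_l(j)=k(-1)^j$ with $k=2,\dots,K-2$ respectively.

**Step 3: the initial state.** We claim there is a real sequence $w$ with $q(S)w=0$ and

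$$(p_l(S)w)_{jM}=-e_l(j),\qquad (p_l(S)w)_{jM+1}=-b_le_l(j)\quad\text{for all }l,j. \tag{4}$$

For $w_s=\sum_\mu c_\mu\mu^s$, summed over the roots of $q$, and any polynomial $p$, we have

$$(p(S)w)_{jM}=\sum_{\zeta\in\Omega}(-\zeta)^j\sum_{\mu\in\Gamma_\zeta}c_\mu p(\mu).$$

The right sides of (4) are linear combinations of the sequences $(-\zeta)^j$. So it suffices, for each $\zeta$, to prescribe the inner sum for the $2r$ polynomials $p_l$ and $zp_l$.

By partial fractions, these polynomials are $R/(T_1\cdots T_r)$ times a basis of the polynomials of degree less than $2r$. The common factor does not vanish on $\Gamma_\zeta$. Hence Vandermonde's determinant shows that the linear system is solvable. Taking the real part of $w$ proves the claim.

**Step 4: the dynamics.** Let $X_j=(w_{jM},\dots,w_{jM+\nu-1})$. Started from the state $X_j$, the model $q$ generates a block with first sample $w_{jM+\nu}$ and ends in the state $X_{j+1}$.

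For real $e$, let $u^{j,e}=(u_0,u_1,\dots)$ be the solution of $R(S)u=0$ whose first $\nu+2$ terms are

$$X_j,\qquad w_{jM+\nu}+e,\qquad w_{jM+\nu+1}.$$

By (4), the first two terms of $p_l(S)u^{j,e}$ are $e-e_l(j)$ and $b_l(e-e_l(j))$. This sequence is annihilated by the quadratic $T_l(S)$, so it vanishes identically when $e=e_l(j)$.

Therefore the model $p_l$, started from $X_j$, follows $u^{j,e_l(j)}$. That sequence has period $M$, so the block ends in the state $X_j$ again. The block depends on $l$ only through the number $e_l(j)$.

**Step 5: the problems.** Problem $i$, for $1\le i\le g$, has as its equally likely sources $q$, $p_{(i,+)}$, $p_{(i,-)}$ and the $K-3$ remaining models. It starts from $X_0$, preceded by zeros if $\nu<n$. In state $X_j$ the first samples of its $K$ forecasts are

$$w_{jM+\nu}+(-1)^j\eta,\qquad \eta\in\{0,1,-1,2,\dots,K-2\},$$

so there are no ties.

Draw $\eta_1,\eta_2,\dots$ independently and uniformly from this set. Let $J_t$ count the zeros among $\eta_1,\dots,\eta_{t-1}$. Generate block $t$ by $q$ if $\eta_t=0$, and from $u^{j,e}$ with $j=J_t$ and $e=(-1)^j\eta_t$ otherwise.

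This one series realizes all $g$ problems. When $\eta_t=\pm1$, the active source of problem $i$ is $p_{(i,\eta_ts_i(J_t))}$. In all other cases the active source is the same in every problem. Each $Z_t^{(i)}$ is obtained from $\eta_t$ by a bijection determined by the past, so C0 holds. The sequence $w$ is periodic, so only finitely many different blocks occur and the series is bounded.

Finally, $J_t\bmod N_0$ is an irreducible finite Markov chain. At the times when $\eta_t=1$, the label vector is given by $(s_i(J_t))_{i\le g}$. It therefore takes $2^g$ values with positive limiting frequency, and Lemma 1 gives $P(K,n,M)\ge2^g$. ∎

## 7 Conclusions

For noise-free real linear sources satisfying C0 and C1, the goal of one predictor per source is attainable in three situations:

1. there are at least three sources, and a switch is possible at every sample;
2. there are two sources, and the blocks are longer than the order;
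3. the source probabilities are pairwise distinct.

It is unattainable in the worst case for two sources with $M\le n$, and for three or more sources of high order with long blocks. In those cases no choice of predictors, threshold or training method can help, because different segmentations give rise to the same observations.

Several questions remain open. We have not closed the gap between $2^{cn^{1/3}}$ and $K^{n+1}$, nor determined $P(K,n,M)$ for intermediate block lengths. Our lower bounds survive observation noise, but our upper bounds are proved only for exact data.

## Appendix: Proofs of the Convergence Results

Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. For a fixed problem it is finite. Hence a deterministic scheme raises no measurability questions and can select only countably many tuples.

We use the strong law for bounded martingale differences. We also use Lévy's extension of the Borel–Cantelli lemma [16]: for events $A_i$ adapted to a filtration $(\mathcal G_i)$, the sums $\sum\mathbf 1_{A_i}$ and $\sum\Pr(A_i\mid\mathcal G_{i-1})$ are almost surely finite or infinite together.

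### A.1 Proposition 1 and Theorem 1

*Proof of Proposition 1.* Fix $\varphi$ and the scheme's randomness. If sources $k$ and $k'$ are tied at time $t$, the scheme sees the same data under either one. So $\varphi(j_t)\ne Z_t$ with conditional probability at least $\rho$. There are finitely many maps $\varphi$, and the strong law gives $W_t\ge\rho\tau_t-o(t)$. ∎

The counting in the next lemma parallels the kernel bound of Langerman and Morin [7] for covering points by hyperplanes.

**Lemma 2.** *The set $\mathcal E_t$ changes at most $D=\binom{n+M+K}{K}$ times. Each $U_t$ is a union of at most $K^{n+1}$ subspaces.*

*Proof.* The union $\bigcup_kE(f_k)$ is the common zero set of all products of $K$ linear forms, the $k$-th of which vanishes on $E(f_k)$. Hence $\mathcal E_t$ is determined by the space of forms of degree $K$ that vanish at $u_1,\dots,u_t$. These spaces decrease, starting from dimension $D$.

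For the second claim, start with the list $E(f_1),\dots,E(f_K)$ of one explanation. Suppose a listed subspace $V$ is not contained in $U_t$. Then some $f'\in\mathcal E_t$ has $V\not\subset\bigcup_kE(f'_k)$. Replace $V$ by the nonzero subspaces among the $V\cap E(f'_k)$, all of which have smaller dimension.

The union of the list still contains $U_t$. The sum of $K^{\dim V-1}$ over the list starts at $K^{n+1}$ and does not increase. The process terminates, and then the union equals $U_t$. ∎

*Proof of Theorem 1.* After the last change of $\mathcal E_t$, the list is fixed. Each $V_j$ lies in $\bigcup_kE(F_k)$. A real or complex vector space is not a finite union of proper subspaces, so $V_j\subset E(F_{\varphi(j)})$ for some $\varphi(j)$. A later block allocated to $j$ is thus explained by $F_{\varphi(j)}$. Unless there is a tie, $Z_t=\varphi(j)$. ∎

### A.2 Theorem 2, Part 3

We first show that two models $f,f'$ which explain the same block, of length at least $n+1$, have the same continuation.

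Continue the block forever using $f$. The resulting sequence, including the $n$ samples before the block, satisfies a monic homogeneous recurrence of order $n+1$. Constants satisfy the same recurrence. So the sequence of prediction errors of $f'$ satisfies it too. These errors vanish $n+1$ times in a row, and hence forever.

It follows that with two sources a single tie is followed only by ties. Under C1 there are therefore almost surely none. It also follows that any model explaining block $t-1$ has the same forecast at time $t$ as $F_{Z_{t-1}}$. Such a model explains block $t$ exactly when $Z_t=Z_{t-1}$. ∎

### A.3 Polynomial Relations

In Sections A.3–A.5 we take $M=1$ and assume C0′ and C1.

For a real polynomial $Q$ in $x_0,x_1,\dots$, write $Q[t]=Q(y_t,y_{t-1},\dots)$. Let $\sigma$ be the substitution $x_j\mapsto x_{j+1}$, so that $(\sigma Q)[t]=Q[t-1]$. The *span* of $Q$ is the largest index of a variable occurring in it. Order monomials lexicographically, with $x_0$ most significant.

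A nonzero polynomial of degree at most $K$ is called

- *monic* if its leading term is $x_0^K$;
- *thin* if every exponent in its leading monomial is less than $K$.

If it is not thin, its leading monomial is some $x_h^K$. It then equals $\gamma\sigma^hG$, with $\gamma\ne0$ and $G$ monic.

To a tuple $f$ we attach the hybrid decoupling polynomial of [15],

$$H_f=\prod_{k=1}^K\big(x_0-f_k(x_1,\dots,x_n)\big).$$

It is monic, and it determines $f$ up to order. Also, $H_f[t]=0$ exactly when some $f_k$ explains block $t$.

Call a time $t$ *$L$-clear* if no choice of the next sources produces a tie at any of the times $t+1,\dots,t+L$. This event belongs to $\mathcal F_t$. Part 2 of the next lemma adapts the usual leading-monomial argument for polynomials on grids [2].

**Lemma 3.**

1. *For each $L$, almost surely infinitely many multiples of $L$ are $L$-clear.*
2. *If $Q$ is thin and involves only $x_0,\dots,x_{L-1}$, and $t$ is $L$-clear, then $\Pr(Q[t+L]\ne0\mid\mathcal F_t)\ge\rho^K$.*
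3. *A fixed thin $Q$ almost surely has $Q[t]\ne0$ for infinitely many $t$.*

*Proof.* If $t$ is not $L$-clear, a tie occurs in $(t,t+L]$ with conditional probability at least $\rho^L$. By the strong law and C1, the multiples of $L$ that are not $L$-clear have density zero. This proves part 1.

For part 2, let $\prod_jx_j^{e_j}$ be the leading monomial of $Q_0=Q$. Let $Q_{j+1}$ be the coefficient of $x_j^{e_j}$ in $Q_j$. Then $Q_L$ is a nonzero constant.

Reveal the samples in time order, and suppose that $Q_{j+1}[t+L]\ne0$. If $e_j=0$, then $Q_j=Q_{j+1}$. Otherwise $Q_j[t+L]$ is a nonzero polynomial of degree $e_j<K$ in the next sample $y_{t+L-j}$. That sample has $K$ distinct possible values, so $Q_j[t+L]\ne0$ with conditional probability at least $\rho$. At most $K$ of the $e_j$ are positive, and part 2 follows.

Part 3 follows from parts 1 and 2 and Lévy's lemma. ∎

### A.4 Theorem 4

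The next lemma is the only place where we use that $K\ge3$ and that the weights are real.

**Lemma 4.** *Let $K\ge3$. If $G$ is monic and $H_f=G+\sum_{i=1}^hc_i\sigma^iG$, then all $c_i$ are zero.*

*Proof.* Otherwise we may assume $h\ge1$ and $c_h\ne0$. Let $v$ be the variable of largest index in $\sigma^hG$. It occurs in no other summand, and $\sigma^hG$ does not involve $x_0$. Hence $v$ occurs in $H_f$, but never in a monomial that also contains $x_0$.

Let $\alpha_k$ be the coefficient of $v$ in $f_k$. Since $K\ge3$, both $x_0^{K-1}v$ and $x_0^{K-2}v^2$ contain $x_0$, so their coefficients in $H_f$ vanish:

$$\sum_k\alpha_k=0,\qquad\sum_{k<l}\alpha_k\alpha_l=0.$$

Thus $\sum_k\alpha_k^2=0$, and every $\alpha_k$ is zero. Then $v$ does not occur in $H_f$, a contradiction. ∎

**Lemma 5.** *Let $K\ge3$ and $H_f\ne H_F$. There is a thin polynomial $Q$ in $x_0,\dots,x_n$ such that, for all $t$, the value $Q[t]$ is a fixed linear combination of $H_f[t+i]$ and $H_F[t+i]$, $0\le i\le2n$.*

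*Proof.* We run a Euclidean algorithm on pairs $(G,G')$ of monic polynomials, starting with $(H_f,H_F)$. Stop if $G-G'$ is zero or thin.

Otherwise, name the two polynomials so that $G$ has span at least that of $G'$. The difference has no term $x_0^K$, so

$$G-G'=\gamma\sigma^hG'',\qquad h\ge1,\quad G''\text{ monic}. \tag{5}$$

Replace $G$ by $G''$. This lowers the sum of the spans by at least $h$. The algorithm therefore stops, and the values of $h$ add up to at most $2n$.

Since $G''[t]=\gamma^{-1}(G-G')[t+h]$, every polynomial produced is a linear combination of the required kind. If the final difference is thin, take it as $Q$.

Suppose instead that the algorithm ends with $G=G'=G_*$. Reading (5) backwards shows that every polynomial in the run has the form $G_*+\sum_{i\ge1}c_i\sigma^iG_*$. By Lemma 4, $H_f=G_*=H_F$, which is excluded. ∎

*Proof of Theorem 4.* Every retraining occurs at a change of $\mathcal E_t$, so there are at most $D=\binom{n+K+1}{K}$ retrainings.

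Put $L=3n+1$. Suppose that $t$ is $L$-clear and that the tuple $f$ held at time $t$ is *wrong*, meaning $H_f\ne H_F$. Take $Q$ from Lemma 5. By Lemma 3, $Q[t+n+1]\ne0$ with conditional probability at least $\rho^K$. Since $H_F[s]=0$ for all $s\ge1$, this forces $H_f[s]\ne0$ for some $s\in(t,t+L]$. So a retraining occurs in that interval.

If the final tuple were wrong, this situation would arise at infinitely many multiples of $L$. Lévy's lemma would then give infinitely many retrainings. Hence the final tuple is almost surely the true one, and afterwards misallocations occur only at ties.

If ties have probability zero, every time is $L$-clear. Let $N$ count the multiples of $L$, including 0, at which the tuple is wrong. Counting retrainings gives $\rho^K\,\mathbb EN\le D$. The true tuple is never abandoned, so $\sup_tW_t\le LN$. ∎

### A.5 Theorem 3

Suppose the algorithm ends with a wrong pair with positive probability. By countability, there is a fixed pair $f$ with $H_f\ne H_F$ such that the event $\mathcal A=\{H_f[t]=0\text{ for all }t\}$ has positive probability.

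Let $I$ be the space of polynomials of degree at most 2 that, almost surely on $\mathcal A$, vanish at all large times. We have $Q\in I$ exactly when $\sigma Q\in I$. By Lemma 3, $I$ contains no thin polynomial.

Call a member of $I$ *split* if it has the form $(x_0-f_1)(x_0-f_2)$, with linear models $f_1,f_2$ of any order. Both $H_f$ and $H_F$ are split.

Let $H\ne H'$ be split. Then $H-H'=\gamma\sigma^hG$, with $h\ge1$ and $G\in I$ monic. In particular, $H-H'$ does not involve $x_0$. So we may write $H=u^2-d^2$ and $H'=u^2-d'^2$, where $u-x_0$, $d$ and $d'$ are affine and free of $x_0$. Thus

$$(d'-d)(d'+d)=\gamma\sigma^hG. \tag{6}$$

Both factors on the left have leading monomial $x_h$. Hence $G$ is split, and its span is smaller than the larger of the spans of $H$ and $H'$.

It follows that the split polynomial of least span is unique. Take it as $H$, and take $H'$ of least span among the others. Then $G=H$. Unique factorization in (6) gives

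$$d'-d=\kappa\,\sigma^h(u-\varepsilon d),\qquad d'+d=\kappa'\sigma^h(u+\varepsilon d),$$

with $\varepsilon=\pm1$ and $\kappa\kappa'\ne0$. Subtracting,

$$d=\sigma^h(\alpha u+\beta d),\qquad \alpha=\tfrac12(\kappa'-\kappa),\quad\beta=\tfrac\varepsilon2(\kappa'+\kappa).$$

The numbers $\beta\pm\alpha$ are $\varepsilon\kappa$ and $\varepsilon\kappa'$ in some order, so they are nonzero.

If $\alpha\ne0$, put $v=u+(\beta/\alpha)d$. Then $d=\alpha\sigma^hv$ and $u=v-\beta\sigma^hv$, so

$$H=\big(v-(\beta+\alpha)\sigma^hv\big)\big(v-(\beta-\alpha)\sigma^hv\big).$$

This is (2).

If $\alpha=0$, then $d=\beta\sigma^hd$ forces $d$ to be constant. On $\mathcal A$ we then have $u[t]=\pm d$ for all large $t$. So (2) holds with $v=u$, lag 1 and multipliers $\pm1$. ∎

### A.6 Theorem 6

Number the sources so that $\pi_1<\dots<\pi_K$. By the rearrangement inequality, there is $\delta>0$ with $\sum_k\pi_k(\psi(k)-k)\le-\delta$ for every permutation $\psi$ other than the identity.

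Fix a tuple $f$. Call $t$ *regular* if there is no tie at $t$ and the forecasts of $f$ are a permutation of the true forecasts. If $t$ is neither tied nor regular, $f$ fails to explain block $t$ with conditional probability at least $\rho$. By Lévy's lemma and C1, on the event that $f$ explains every block, almost surely only $o(t)$ of the first $t$ times are not regular.

At a regular time, $\ell_f(t)=\psi_t(Z_t)$ for a permutation $\psi_t$ determined by the past. Let $B_f(t)$ count the times $s\le t$ that are not regular or have $\psi_s\ne\mathrm{id}$. On the same event, the strong law gives

$$\sum_{s\le t}\ell_f(s)\le\sum_{s\le t}Z_s-\delta B_f(t)+o(t). \tag{7}$$

By Lemma 2 the retained set is eventually fixed. It is finite, and its members explain every block. By countability, (7) holds almost surely for all of them.

One member $f^*$ has the same pattern as $F$. Each $u_s$ lies in some $V_j$. If there is no tie at $s$, that $V_j$ lies in $E(F_{Z_s})$, and hence in $E(f^*_{Z_s})$. So $\ell_{f^*}(s)=Z_s$ whenever $s$ is regular for $f^*$. The score of $f^*$ is therefore $\sum_{s\le t}Z_s+o(t)$.

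By (7), $B_f(t)=o(t)$ along the times at which $f$ has the largest score. Up to time $t$, the tuple $f$ sends at most $B_f(t')$ blocks $s$ to a dataset other than $Z_s$, where $t'\le t$ is the last time it was used. This number is $o(t)$. Summing over the finitely many retained tuples gives $W_t=o(t)$. ∎
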